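\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[The exact exponent of the proximal point algorithm]
{The exact convergence exponent of the proximal point algorithm for $\alpha$-monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huang, Peng and Tang showed that the proximal point algorithm with step size $r$, applied to an $\alpha$-monotone operator ($\alpha>0$) on a smooth, strictly convex and reflexive Banach space $X$, converges in Bregman distance at the rate $(1+r\alpha)^{-n}$. In Hilbert spaces the rate is $(1+r\alpha)^{-2n}$. We prove the rate $(1+r\alpha)^{-(1+s)n}$, where $s\in[0,1]$ is the symmetry coefficient of the Bregman distance of $X$. If $X$ contains $\ell_p(X)$ isometrically for some $1<p<\infty$, as $\ell_p$ and $L_p$ do, we show that every larger exponent fails for all sufficiently small $r\alpha$. This also gives the exact exponent of norm convergence in $\ell_p$ and $L_p$. Finally, we construct a 2-uniformly convex and uniformly smooth renorming of Hilbert space in which, for all $\alpha,r>0$, no deterministic method using resolvents with steps at most $r$ improves the factor $(1+r\alpha)^{-1}$ for the squared error.
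\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a smooth, strictly convex and reflexive real Banach space with normalized duality mapping $J$. We consider the problem
\begin{equation*}
\textrm{find } u\in X \quad\textrm{with}\quad 0\in Au
\end{equation*}
for a maximally monotone operator $A:X\rightrightarrows X^*$, and the proximal point algorithm (PPA)
\begin{equation}\label{ppa}
x_{n+1}=(J+rA)^{-1}Jx_n,\qquad r>0.
\end{equation}
If $X$ is a Hilbert space and $A$ is strongly monotone with constant $\alpha$, each step divides $\|x_n-u\|^2$ by at least $(1+r\alpha)^2$; see Rockafellar \cite{R76}. In Banach spaces, progress is measured by the Bregman distance $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$; see Kohsaka and Takahashi \cite{KT}.

Starting from work of Dao and Phan \cite{DP} in Hilbert spaces, Huang, Peng and Tang \cite{HPT} called $A$ $\alpha$-monotone when $A-\alpha J$ is monotone. For general Bregman distances, this condition is known as relative strong monotonicity, or relative strong convexity in the case of gradients \cite{Bez,LFN}. For $\alpha>0$ they obtained \cite[Section 3.4]{HPT}
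\begin{equation}\label{hpt}
\phi(u,x_n)\le (1+r\alpha)^{-n}\phi(u,x_0),
\end{equation}
and hence $\|x_n-u\|^2=O((1+r\alpha)^{-n})$ in 2-uniformly convex spaces. The exponent in \eqref{hpt} is half of the Hilbert space exponent. We ask how much of this loss is real.

The answer involves the symmetry coefficient
\begin{equation*}
s(X)=\inf_{x\ne y}\frac{\phi(x,y)}{\phi(y,x)}\in[0,1].
\end{equation*}
Bauschke, Bolte and Teboulle \cite{BBT} introduced this quantity for general Bregman distances, and it appears in upper bounds for Bregman gradient methods \cite{BBCTW}. Kindermann \cite{Kin} proved its positivity for the $p$-th power of the $L_p$ norm, and Nilsson and Giselsson \cite{NG} computed it for powers of the Euclidean norm. As for lower bounds, Park and Ryu \cite{PR} found the exact complexity of resolvent methods in Hilbert spaces. The papers \cite{AO,DTAB} rule out acceleration of the $O(1/n)$ rate in relatively smooth minimization. Azizian et al.\ \cite{AIMM} showed that Bregman methods may converge sublinearly when strong monotonicity is measured by the norm. We know of no earlier lower bound for $\alpha$-monotone operators that separates the linear rate in $L_p$, $1<p<2$, from the Hilbert space rate. Our contributions are the following.

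(i) The exponent $1$ in \eqref{hpt} can be replaced by $1+s(X)$ (Theorem \ref{upper}). Our main result is a converse. If $X$ contains $\ell_p(X)$ isometrically for some $1<p<\infty$, then for every $\kappa>1+s(X)$ and all small $r\alpha$ there is an orbit with $\phi(u,x_n)\ge c(1+r\alpha)^{-\kappa n}$ for all $n$ (Theorem \ref{lower}). In $\ell_p$ and $L_p$ we also obtain the exact exponent in norm. For instance, the best estimate of this form in $L_{4/3}$ that holds for all step sizes is
\[
\|x_n-u\|^2=O\big((1+r\alpha)^{-(3-\sqrt3)n}\big).
\]

(ii) If $X=L_2([0,1];Y)$ and $s(Y)=0$, then for all $\alpha,r>0$ no deterministic method using resolvents with steps at most $r$ attains a factor below $(1+r\alpha)^{-1}$ for the squared error (Theorem \ref{oracle}). This happens in 2-uniformly convex and uniformly smooth spaces arbitrarily close to a Hilbert space (Example \ref{ex}). Thus the factor found in \cite{HPT} is optimal under the hypotheses made there.

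(iii) The constant $1+s(X)$ also enters the rate of forward-reflected-backward splitting in 2-uniformly convex spaces (Theorem \ref{frb}). Under the additional hypothesis in (i), it is the best possible constant for small steps.

Section 2 fixes notation and lists the tools we use. Sections 3, 4 and 5 prove (i), (ii) and (iii), respectively. Section 6 states what remains open.

\section{Preliminaries}

All Banach spaces below are real, nonzero, smooth, strictly convex and reflexive. Thus $J:X\to X^*$ is a strictly monotone, norm-to-weak continuous bijection, and $J^{-1}$ is the duality mapping of $X^*$. Such a space is 2-uniformly convex if and only if there is $\mu\ge1$ with
\begin{equation}\label{mu}
\|x-y\|^2\le\mu\,\phi(x,y)\qquad(x,y\in X);
\end{equation}
see \cite{Xu}. This holds in $\ell_p$ and $L_p$ for $1<p\le2$.

For $1<p<\infty$, let $j_px=\|x\|^{p-2}Jx$ be the gradient of $\|x\|^p/p$, and put
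\[
D_p(x,y)=\tfrac1p\|x\|^p-\tfrac1p\|y\|^p-\langle x-y,j_py\rangle .
\]
Then $j_2=J$ and $D_2=\phi/2$. The function $D_p$ does not change on passing to a subspace. On an $\ell_p$-sum, $j_p$ acts coordinatewise and $D_p$ is the sum of the distances between the coordinates.

\begin{lemma}\label{ident}
Let $1<p<\infty$.

\emph{(i)} $\langle x-y,j_pz-j_pw\rangle=D_p(x,w)+D_p(y,z)-D_p(x,z)-D_p(y,w)$.

\emph{(ii)} The function $f(t)=\langle v-z,j_p(z+t(v-z))\rangle$ is continuous and nondecreasing on $\mathbb R$, and
\[
D_p(v,z)=\int_0^1(f(t)-f(0))\,dt,\qquad D_p(z,v)=\int_0^1(f(1)-f(t))\,dt.
\]

\emph{(iii)} If $\|x\|=\|y\|=1$ and $a,b\ge0$, then
\[
\phi(ax,by)=(a-b)^2+2ab\,D_p(x,y).
\]
Consequently, $s(X)$ is the infimum of $D_p(x,y)/D_p(y,x)$ over distinct unit vectors.
\end{lemma}

\begin{proof}
Part (i) follows by expansion. In (ii), $f$ is the derivative of the convex function $\|z+t(v-z)\|^p/p$. For (iii), note that $D_p(x,y)=1-\langle x,Jy\rangle$ on the unit sphere, and that the term $(a-b)^2$ is symmetric.
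\end{proof}

\begin{definition}[\cite{HPT}]
An operator $A:X\rightrightarrows X^*$, identified with its graph, is $\alpha$-monotone if
\[
\langle x-y,x^*-y^*\rangle\ge\alpha\langle x-y,Jx-Jy\rangle
\qquad\textrm{for all }(x,x^*),(y,y^*)\in A.
\]
It is maximally $\alpha$-monotone if it has no proper $\alpha$-monotone extension.
\end{definition}

\begin{lemma}[cf.\ {\cite[Section 3.2]{HPT}}]\label{ext}
Let $\alpha>0$. Every $\alpha$-monotone subset of $X\times X^*$ is contained in a maximally $\alpha$-monotone operator $A$. Such an operator is maximally monotone and has exactly one zero, and $(J+rA)^{-1}$ is single-valued and defined on all of $X^*$ for every $r>0$.
\end{lemma}

\begin{proof}
The extension exists by Zorn's lemma, and $M=A-\alpha J$ is maximally monotone. A monotone operator $M$ is maximal if and only if $M+tJ$ is surjective for all $t>0$ \cite{R70}. Together with the strict monotonicity of $J$, this gives all the assertions.
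\end{proof}

By Lemma \ref{ext}, it is enough to define a hard operator at the points visited by an algorithm and at its zero. This is the interpolation idea used in performance estimation \cite{RTBG}. In Section 4 we also need two classical results.

\begin{lemma}[Debrunner and Flor \cite{DF}]\label{df}
Let $\{(y_i,y_i^*)\}_{i=1}^N\subset X\times X^*$ be monotone, let $C$ be the convex hull of the $y_i$, and let $\Theta:C\to X^*$ be norm-to-weak continuous. Then some $x\in C$ satisfies $\langle x-y_i,\Theta x-y_i^*\rangle\ge0$ for all $i$.
\end{lemma}

\begin{lemma}[Lyapunov; see {\cite[Chapter IX]{DU}}]\label{lyap}
Let $f_1,\dots,f_N$ be real integrable functions on an interval $\Omega$, and let $0<\delta<1$. There is a measurable set $F\subset\Omega$ with $\int_Ff_i=\delta\int_\Omega f_i$ for all $i$.
\end{lemma}

\section{The convergence exponent of the proximal point algorithm}

In this section and the next, $\alpha$ and $r$ are positive, and we write
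\[
\tau=r\alpha,\qquad \sigma=1+\tau .
\]
We first sharpen \eqref{hpt} and state the matching lower bound. We then construct slowly converging orbits, and finally specialize to $L_p$.

\subsection{Upper and lower bounds}

\begin{theorem}\label{upper}
Let $A$ be maximally $\alpha$-monotone with zero $u$. Every sequence generated by \eqref{ppa} satisfies
\[
\phi(u,x_{n+1})\le\sigma^{-(1+s(X))}\phi(u,x_n).
\]
\end{theorem}

\begin{proof}
Write $s=s(X)$. The function
\[
\Psi(w)=\phi\big(u,J^{-1}(Ju+w)\big)=\|u\|^2-2\langle u,Ju+w\rangle+\|Ju+w\|^2
\]
is convex on $X^*$. With $v=J^{-1}(Ju+w)$, its G\^ateaux derivative is $\nabla\Psi(w)=2(v-u)$. Hence
\[
\langle\nabla\Psi(w),w\rangle=\phi(u,v)+\phi(v,u)\ge(1+s)\Psi(w),
\]
and so $t^{-(1+s)}\Psi(tw)$ is nondecreasing in $t>0$.

Let $w_n=Jx_n-Ju$. The $\alpha$-monotonicity inequality between $x_{n+1}$ and $u$ reads $\langle x_{n+1}-u,w_n-\sigma w_{n+1}\rangle\ge0$. By convexity,
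\[
\Psi(w_n/\sigma)\ge\Psi(w_{n+1})+2\langle x_{n+1}-u,w_n/\sigma-w_{n+1}\rangle\ge\Psi(w_{n+1}).
\]
Since $\Psi(w_n/\sigma)\le\sigma^{-(1+s)}\Psi(w_n)$, the result follows.
\end{proof}

\begin{theorem}\label{lower}
Suppose that $X$ has a subspace linearly isometric to $\ell_p(X)$ for some $1<p<\infty$, and let $\kappa>1+s(X)$. There is $\tau_0>0$ with the following property. Whenever $r\alpha\le\tau_0$, there are a maximally $\alpha$-monotone operator $A$ with zero $u$, a point $x_0$ and a constant $c>0$ such that the sequence \eqref{ppa} satisfies, for all $n\ge0$,
\[
\phi(u,x_n)\ge c\,\sigma^{-\kappa n}
\qquad\textrm{and}\qquad
\|x_n-u\|^{\max\{2,p\}}\ge c\,\sigma^{-\kappa n}.
\]
\end{theorem}

The hypothesis holds for $\ell_p(Y)$ and $L_p([0,1];Y)$, for every space $Y$ as in Section 2.

In the proof, the coordinates of $x_n$ move one after another from a point $z$ to a point $v$, where the pair $(z,v)$ nearly attains $s(X)$. Most of the error is then carried by coordinates that have not yet moved. The difficulty is that $\alpha$-monotonicity must hold between any two iterates, whereas Theorem \ref{upper} uses it only between an iterate and $u$. This imposes one inequality on the transition from $z$ to $v$ for each time lag.

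\subsection{Transition paths}

Fix $p$, and write $j=j_p$ and $D=D_p$. A \emph{path} is a sequence $\xi=(\xi_k)_{k\in\mathbb Z}$ in a finite $\ell_p$-sum of copies of $X$ such that, for some $z$, $v$ and $K\ge1$, we have $\xi_k=z$ for $k\le0$ and $\xi_k=v$ for $k\ge K$. Put $\Delta_k=j\xi_k-j\xi_{k-1}$ and
\begin{gather*}
H(\xi)=\langle v-z,jv-jz\rangle,\qquad
S(\xi)=\sum_{k=1}^K\langle v-\xi_k,\Delta_k\rangle,\\
E_l(\xi)=\sum_{k=1}^K\langle\xi_{k+l}-2\xi_k+\xi_{k-l},\Delta_k\rangle\qquad(l\ge1).
\end{gather*}
These numbers do not change when $K$ is increased, and
\begin{equation}\label{long}
E_l(\xi)=2S(\xi)-H(\xi)\qquad(l\ge K).
\end{equation}
They add under $\ell_p$-direct sums of paths, and they are multiplied by $c>0$ when $\xi$ is multiplied by $c^{1/p}$. Hence every finite positive linear combination of the data $(H,S,E_1,E_2,\dots)$ of paths is again the data of a path.

\begin{lemma}\label{start}
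If $s(X)<1$, there is a path with $\inf_{l\ge1}E_l>0$.
\end{lemma}

\begin{proof}
Choose $z,v\in X$ with $D(z,v)\ne D(v,z)$. Then the function $f$ of Lemma \ref{ident}(ii) is not affine. Let $(\theta_k)$ be a sequence in $[0,1]$ that equals $0$ for $k\le0$ and $1$ for $k\ge K$. For $g\in C[0,1]$, set
\[
\mathcal E_l(g)=\sum_{k=1}^K(\theta_{k+l}-2\theta_k+\theta_{k-l})\big(g(\theta_k)-g(\theta_{k-1})\big).
\]
For $a,b\in\mathbb R$, the path $\xi_k=z+(a+b\theta_k)(v-z)$ satisfies $E_l(\xi)=\mathcal E_l(g_{a,b})$, where $g_{a,b}(t)=bf(a+bt)$. Let $\mathcal K$ be the closed convex cone in $C[0,1]$ generated by the functions $g_{a,b}$. For fixed $(\theta_k)$, the functionals $\mathcal E_l$ are linear and continuous, and $\mathcal E_l=\mathcal E_K$ for $l\ge K$. It therefore suffices to find $g\in\mathcal K$ and $(\theta_k)$ with $\mathcal E_l(g)>0$ for $1\le l\le K$.

Let $\tilde f$ be the convolution of $f$ with a smooth probability density whose support is so small that $\tilde f$ is not affine. Choose $a$ with $\tilde f''(a)\ne0$, and then a small $b$ of the sign opposite to $\tilde f''(a)$. The function $g(t)=b\tilde f(a+bt)$ belongs to $\mathcal K$, and $g''<0$ on $[0,1]$.

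Let $\vartheta(x)=x-\sin(2\pi x)/(2\pi)$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Then $\vartheta\in C^2(\mathbb R)$, $\vartheta(1-x)=1-\vartheta(x)$, and $\vartheta',\vartheta''>0$ on $(0,\frac12)$. The function
\[
Q(x,t)=\frac{\vartheta(x+t)-2\vartheta(x)+\vartheta(x-t)}{t^2},\qquad Q(x,0)=\vartheta''(x),
\]
is continuous on $[0,1]^2$, and $Q(1-x,t)=-Q(x,t)$. It is positive for $0<x<\frac12$. Indeed, for $t>0$,
\[
t^2Q(x,t)=\int_0^{1/2}\vartheta''(y)\big[(t-|y-x|)_+-(t-|1-y-x|)_+\big]\,dy,
\]
and the bracket is nonnegative, and positive for $y$ near $x$. Since $g'$ is strictly decreasing, for every $t\in[0,1]$ we get
\begin{align*}
I(t)&:=\int_0^1Q(x,t)\,g'(\vartheta(x))\,\vartheta'(x)\,dx\\
&\phantom{:}=\int_0^{1/2}Q(x,t)\big[g'(\vartheta(x))-g'(1-\vartheta(x))\big]\vartheta'(x)\,dx>0.
\end{align*}
By continuity, $\min_{[0,1]}I>0$.

Now take $\theta_k=\vartheta(k/K)$. Then $(K/l)^2\mathcal E_l(g)$ is a Riemann--Stieltjes sum for $I(l/K)$. As $Q$ is uniformly continuous, the error tends to $0$ as $K\to\infty$, uniformly in $1\le l\le K$. So every large $K$ has the required property.
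\end{proof}

The path of Lemma \ref{start} need not have a useful ratio $H/S$. We correct this by adding many straight paths with different speeds.

\begin{lemma}\label{mix}
If $1+s(X)<\kappa<2$, there is a path with $\kappa S>H>0$ and $E_l>0$ for all $l\ge1$.
\end{lemma}

\begin{proof}
By Lemma \ref{ident}(iii), there are $z,v\in X$ with
\[
0<H_0:=D(v,z)+D(z,v)<\kappa D(v,z).
\]
Let $f$ be as in Lemma \ref{ident}(ii), and let $\xi^K$ be the path with $\xi^K_k=z+\frac kK(v-z)$ for $0\le k\le K$. Then $H(\xi^K)=H_0$, and
\[
\lim_{K\to\infty}S(\xi^K)=\int_0^1(1-t)\,df(t)=D(v,z).
\]
Choose $d>0$ and $K_0$ such that $\kappa S(\xi^K)-H_0\ge d$ for $K\ge K_0$. For these $K$, \eqref{long} and $\kappa<2$ give $E_l(\xi^K)>0$ whenever $l\ge K$. For every $l$ we also have
\[
E_l(\xi^K)\ge-H_0\,l/K.
\]
Indeed, each second difference in $E_l(\xi^K)$ is a multiple of $v-z$ with coefficient at least $-l/K$, and the numbers $\langle v-z,\Delta_k\rangle$ are nonnegative with sum $H_0$.

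Put $K_m=2^mK_0$. For all $M$ and $l$,
\[
\sum_{m=1}^ME_l(\xi^{K_m})\ge-H_0\sum_{m:\,K_m>l}\frac l{K_m}\ge-2H_0 .
\]
By Lemma \ref{start} and scaling, there is a path $\xi'$ with $E_l(\xi')>2H_0$ for all $l$. The direct sum of $\xi',\xi^{K_1},\dots,\xi^{K_M}$ has $H>0$ and $E_l>0$ for all $l$. It also satisfies
\[
\kappa S-H\ge Md+\kappa S(\xi')-H(\xi'),
\]
which is positive for large $M$.
\end{proof}

\subsection{Construction of a slow orbit}

Let $\xi$ be a path given by Lemma \ref{mix}, with values in a space $Z$, and let $z,v,K$ be as in the definition of a path. Put $\rho=\sigma^{-\kappa}$, and define elements of $\ell_p(Z)$ by
\[
y_n=(\rho^{i/p}\xi_{n-i})_{i\ge0},\qquad y_\infty=(\rho^{i/p}v)_{i\ge0}.
\]
We use the conventions $\infty-1=\infty$, $\xi_\infty=v$, $\xi_{-\infty}=z$, $\Delta_\infty=0$ and $\rho^\infty=0$.

\begin{lemma}\label{wave}
There are $\tau_0,c_0>0$ such that, for $0<\tau\le\tau_0$ and $K\le n<m\le\infty$,
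\begin{equation}\label{slack}
\langle y_m-y_n,jy_{m-1}-jy_{n-1}\rangle-\sigma\langle y_m-y_n,jy_m-jy_n\rangle\ge c_0\rho^n .
\end{equation}
\end{lemma}

\begin{proof}
Let $l=m-n$, $h_k=\xi_{k+l}-\xi_k$ and $g_k=j\xi_{k+l}-j\xi_k$. Substitute $k=n-i$, and note that $h_k=0$ for $k\ge K$. The left side of \eqref{slack} becomes $\rho^n\Phi_l$, where $\Phi_l=\sum_{k\in\mathbb Z}\rho^{-k}\langle h_k,g_{k-1}-\sigma g_k\rangle$. Since $g_{k-1}-g_k=\Delta_k-\Delta_{k+l}$, a shift of the index gives
\begin{equation}\label{Phi}
\Phi_l=\sum_{k=1}^K\rho^{-k}\big\langle\xi_{k+l}-\xi_k-\rho^l(\xi_k-\xi_{k-l}),\Delta_k\big\rangle
-\tau\sum_{k\in\mathbb Z}\rho^{-k}\langle h_k,g_k\rangle .
\end{equation}
For each of the finitely many $l<K$, it follows that $\Phi_l\to E_l>0$ as $\tau\to0$.

Let $K\le l\le\infty$. All error terms below are uniform in $l$. The first sum in \eqref{Phi} is $S-\rho^l(H-S)+O(\tau)$. The numbers $\langle h_k,g_k\rangle$ are uniformly bounded, vanish unless $-l<k<K$, and equal $H$ for $K-l\le k\le0$. Thus, apart from at most $2K$ indices $k<K$, they equal $H$ for $-l<k\le0$ and $0$ otherwise. Since $\tau/(1-\rho)=1/\kappa+O(\tau)$,
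\[
\tau\sum_k\rho^{-k}\langle h_k,g_k\rangle
=\tau H\,\frac{1-\rho^l}{1-\rho}+O(\tau)=(1-\rho^l)\frac H\kappa+O(\tau).
\]
Therefore
\[
\Phi_l=(1-\rho^l)\Big(S-\frac H\kappa\Big)+\rho^l(2S-H)+O(\tau).
\]
Both $S-H/\kappa$ and $2S-H$ are positive, and the lemma follows.
\end{proof}

It remains to pass from $j_p$ to the normalized duality mapping.

\begin{proof}[Proof of Theorem \ref{lower}]
If $s(X)=1$, then $\langle x,Jy\rangle=\langle y,Jx\rangle$ for all $x,y$. So $X$ is a Hilbert space and $p=2$. In this case take $A=\alpha J$ and $x_0\neq 0$, so that $u=0$ and $x_n=\sigma^{-n}x_0$.

Let $s(X)<1$. We may assume that $\kappa<2$. Take $\tau_0$ from Lemma \ref{wave} and fix $\tau\le\tau_0$. After scaling the path, which changes only $c_0$, we have $\|y_n\|\le\frac12$ for all $n\le\infty$. By hypothesis, we may regard $\mathbb R\oplus_p\ell_p(Z)$ as a subspace of $X$. For $0<\delta\le1$ and $n\le\infty$, define
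\[
t_n=(1-\|y_n\|^p)^{1/p},\qquad e_n=(t_n,y_n),\qquad x_n=(1+\delta\rho^{n/2})e_n .
\]
The $e_n$ are unit vectors. Put $u=x_\infty=e_\infty$.

Let $n-1\le a,b\le\infty$. The constants in the following estimates do not depend on $n,a,b$ or $\delta$. The vectors $y_a$ and $y_b$ agree in all coordinates $i\le n-1-K$. Hence $D(y_a,y_b)=O(\rho^n)$ and $t_a-t_b=O(\rho^n)$. Since $t_a,t_b\in[\frac12,1]$, Taylor's formula gives $D(e_a,e_b)=D(y_a,y_b)+O(\rho^{2n})$. By Lemma \ref{ident}(iii),
\[
\tfrac12\phi(x_a,x_b)=D(y_a,y_b)+O(\delta^2\rho^n+\rho^{3n/2}).
\]
By Lemma \ref{ident}(i), replacing $y$ by $x$ and $j$ by $J$ changes the left side of \eqref{slack} by $O(\delta^2\rho^n+\rho^{3n/2})$. So we can fix a small $\delta$ and a large $n_0$ such that
\[
\langle x_m-x_n,Jx_{m-1}-Jx_{n-1}\rangle\ge\sigma\langle x_m-x_n,Jx_m-Jx_n\rangle
\]
for $n_0<n<m\le\infty$. These inequalities say precisely that the set
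\[
\big\{\big(x_n,\ r^{-1}(Jx_{n-1}-Jx_n)\big):n_0<n<\infty\big\}\cup\{(u,0)\}
\]
is $\alpha$-monotone in $X\times X^*$. Extend it to an operator $A$ by Lemma \ref{ext}. Then $u$ is the zero of $A$, and $(x_n)_{n\ge n_0}$ is the orbit of $x_{n_0}$ under \eqref{ppa}.

Both $\phi(u,x_n)$ and $\|x_n-u\|^2$ are at least $(\|x_n\|-\|u\|)^2=\delta^2\rho^n$. In particular, $\|x_n-e_n\|\le\|x_n-u\|$. Looking at the coordinate $i=n$, we obtain
\[
2\|x_n-u\|\ge\|e_n-u\|\ge\rho^{n/p}\|v-z\|,
\]
and $v\ne z$ because $H>0$. Renumbering the orbit completes the proof.
\end{proof}

\subsection{The spaces $\ell_p$ and $L_p$}

Let $d_p$ denote $D_p$ on the real line, and put
\[
s_p=\inf_{a\ne b}\frac{d_p(a,b)}{d_p(b,a)} .
\]
This is the coefficient of $|\cdot|^p$ studied in \cite{BBT,Kin,NG}. It is positive, and the points $0$ and $1$ show that $s_p\le\min\{p-1,(p-1)^{-1}\}$. Legendre duality gives $s_p=s_{p/(p-1)}$. From $4d_4(a,b)=(a-b)^2(a^2+2ab+3b^2)$ one recovers the known value $s_4=s_{4/3}=2-\sqrt3$.

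\begin{corollary}\label{Lp}
Let $X=\ell_p$ or $X=L_p[0,1]$, with $1<p<\infty$. Then $s(X)=s_p$. The estimate $\|x_n-u\|=O((1+r\alpha)^{-\gamma n})$ holds for all $\alpha,r>0$, all maximally $\alpha$-monotone operators and all orbits of \eqref{ppa} if and only if
\[
\gamma\le\frac{1+s_p}{\max\{2,p\}} .
\]
\end{corollary}

\begin{proof}
Integration and Lemma \ref{ident}(iii) give $s(X)\ge s_p$. Conversely, for small $\varepsilon>0$, consider the unit vectors $e(a)=((1-|\varepsilon a|^p)^{1/p},\varepsilon a)$ of $\ell_p^2\subset X$. They satisfy $D_p(e(a),e(b))=\varepsilon^pd_p(a,b)+O(\varepsilon^{2p})$, so $s(X)\le s_p$.

On bounded sets we have $\|x-y\|^{\max\{2,p\}}\le C\phi(x,y)$. For $p\le2$ this is \eqref{mu}. For $p>2$ it follows from Lemma \ref{ident}(iii) and the scalar inequality $d_p(a,b)\ge c_p|a-b|^p$. Now apply Theorems \ref{upper} and \ref{lower}.
\end{proof}

\begin{remark}
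The hypothesis on $X$ in Theorem \ref{lower} cannot be omitted. Let $X=\ell_p^d$ with $1<p<2$ and $2\le d<\infty$, so that $s(X)=s_p<1$. As $a\to b$, the ratio $d_p(a,b)/d_p(b,a)$ tends to $1$ if $b\ne0$, and it equals $1/(p-1)$ if $b=0$. By Lemma \ref{ident}(iii), $\liminf_{x\to u}\phi(x,u)/\phi(u,x)\ge1$ for every $u$. The proof of Theorem \ref{upper}, applied near $u$, then gives $\limsup_n\phi(u,x_n)^{1/n}\le\sigma^{-2}$. So every $\ell_p^d$ with $1<p<2$ has the asymptotic rate of a Hilbert space, although $\ell_p$ does not.
\end{remark}

\section{A lower bound for all deterministic resolvent methods}

When $s(X)=0$, Theorem \ref{upper} gives nothing beyond \eqref{hpt}. We now show that in spaces of the form $X=L_2([0,1];Y)$ a change of algorithm does not help either. For such a space, $X^*=L_2([0,1];Y^*)$ and $J$ acts pointwise. In particular, $s(X)=s(Y)$.

\begin{definition}
A \emph{resolvent method with steps at most $r$} is a deterministic procedure of the following kind. At its $n$-th call it chooses $w_n\in X^*$ and $r_n\in(0,r]$, and it receives $x_n=(J+r_nA)^{-1}w_n$. After $n\ge0$ calls it returns an estimate $\hat x_n\in X$. Its choices and estimates may depend in any way on $X$, $\alpha$, $r$ and the answers received so far.
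\end{definition}

This covers relaxed, inertial and anchored versions of the PPA. Some bound on the steps is necessary, as letting $r\to\infty$ in \eqref{hpt} shows.

\begin{theorem}\label{oracle}
Let $X=L_2([0,1];Y)$ with $s(Y)=0$. Let $\alpha,r>0$ and $0<\rho<(1+r\alpha)^{-1}$. There is $c>0$ such that, for every resolvent method with steps at most $r$, some maximally $\alpha$-monotone operator has a zero $u$ with $\|u\|\le1$ and
\[
\|\hat x_n-u\|^2\ge c\rho^n\qquad\textrm{for all }n\ge0 .
\]
\end{theorem}

Before the proof, we find a segment in $Y$ on which $J$ makes almost all of its increase at the very beginning.

\begin{lemma}\label{kink}
Let $s(Y)=0$ and $0<\eta<1$. There are $z,h\in Y$ with $h\ne0$ and $\|z\|+\|h\|\le1$, and numbers $0<\delta\le\frac12$ and $0<t_*\le\eta$, such that the function
\[
G(t)=\delta\Big\langle h,\ J(z+th)-J\Big(z-\frac{\delta t}{1-\delta}h\Big)\Big\rangle
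\]
satisfies $G(t)\ge(1-\eta)^3\,G(1)\,t/t_*$ for $0\le t\le t_*$.
\end{lemma}

\begin{proof}
By Lemma \ref{ident}(ii) and scaling, there are $z_0,h_0\in Y$ such that the continuous nondecreasing function $g(t)=\langle h_0,J(z_0+th_0)-Jz_0\rangle$ satisfies $g(1)=1$ and $\int_0^1(1-g)<\eta^3$. Then $g(\eta^2)>1-\eta$.

Let $k=(1-\eta)/\eta$. The function $g(t)-kt$ vanishes at $0$ and is positive on $[\eta^2,\eta]$. Its minimum on $[0,\eta]$ is therefore attained at some $t_0<\eta^2$. With $t_*=\eta-\eta^2$, we get
\[
g(t_0+t)-g(t_0)\ge kt\qquad(0\le t\le t_*).
\]
Put $b=1-t_0$, $z=z_0+t_0h_0$ and $h=bh_0$. Then
\[
G(t)=\delta b\Big[g(t_0+bt)-g\Big(t_0-\frac{\delta bt}{1-\delta}\Big)\Big].
\]
Hence $G(t)\ge\delta b^2kt$ on $[0,t_*]$, and $G(1)\le\delta b(1+\eta)$ if $\delta$ is small. Since $b\ge1-\eta^2$ and $kt_*=(1-\eta)^2$, the inequality follows. It is unaffected by a common scaling of $z$ and $h$.
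\end{proof}

The proof of the theorem uses a resisting oracle in the sense of Nemirovski and Yudin \cite{NY}. Its answers are supplied by Lemma \ref{df}.

\begin{proof}[Proof of Theorem \ref{oracle}]
Since $\rho<1/\sigma$, we have $\tau/(1-\rho)<\sigma$. Choose $\eta\in(0,1)$ with $\sigma(1-\eta)^4\ge\tau/(1-\rho)$, and apply Lemma \ref{kink}. Put $H=G(1)>0$ and $\nu=\tau/((1-\rho)t_*)$. Then
\begin{equation}\label{key}
\sigma(1-t_*)G(t)\ge\nu Ht\qquad(0\le t\le t_*).
\end{equation}
Split $[0,1)$ into intervals $\Omega_n$, $n\ge1$, of lengths $m_n=(1-\rho)\rho^{n-1}$. We identify $z$ with a constant function.

At the $n$-th call we shall choose a function $\zeta_n\in X$ supported on $\Omega_n$, and an answer $x_n$. Write
\[
u_n=z+\sum_{i=1}^n\zeta_i,\qquad
\sigma_n=\frac r{r_n}+\tau\ge\sigma,\qquad
b_n=\frac r{r_n}w_n-\sigma_nJx_n .
\]
The answer $x_n$ is correct for an operator $A$ exactly when $b_n\in r(A-\alpha J)x_n$. We maintain three properties, which are vacuous for $n=0$:

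(a) $x_k=z$ on $\Omega_i$ whenever $k\le n$ and $i>k$;

(b) the set $\{(x_k,b_k):1\le k\le n\}$ is monotone;

(c) $\langle x_k-u_n,b_k+\tau Ju_n\rangle\ge\tau H\rho^n$ for $1\le k\le n$.

Suppose that they hold for $n-1$. The estimate $\hat x_{n-1}$ and the query $(w_n,r_n)$ are then determined.

\emph{Choice of $\zeta_n$.} Apply Lemma \ref{lyap} on $\Omega_n$ to the functions $1$, $\langle\hat x_{n-1}(\cdot),Jh\rangle$ and $\langle h,w_k(\cdot)\rangle$, $k\le n$. With the resulting set $F_n$, put
\[
\chi_n=\frac{\mathbf 1_{F_n}-\delta\mathbf 1_{\Omega_n}}{1-\delta},\qquad\zeta_n=\chi_nh .
\]
Then $\zeta_n$ annihilates $w_1,\dots,w_n$, as well as every element of $X^*$ that is constant on $\Omega_n$. Using (a), we obtain
\begin{equation}\label{orth}
\begin{gathered}
\langle\zeta_n,b_k\rangle=0\quad(k<n),\qquad\langle\zeta_n,Ju_{n-1}\rangle=0,\\
\langle\zeta_n,Jx\rangle=m_nG(t)\quad\textrm{if }x=z+t\zeta_n\textrm{ on }\Omega_n .
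\end{gathered}
\end{equation}
For $k<n$, the function $x_k-u_{n-1}$ vanishes on $\Omega_n$, while $u_n=u_{n-1}$ off $\Omega_n$. Therefore
\[
\langle x_k-u_n,b_k+\tau Ju_n\rangle
=\langle x_k-u_{n-1},b_k+\tau Ju_{n-1}\rangle-\tau Hm_n\ge\tau H\rho^n .
\]
This is (c) for $k<n$.

\emph{Choice of $x_n$.} Introduce the auxiliary pair
\[
\tilde u=u_{n-1}+t_*\zeta_n,\qquad
\tilde b=-\tau Ju_{n-1}-\nu\,\mathbf 1_{\Omega_n}Ju_n .
\]
By \eqref{orth}, $\langle\zeta_n,\tilde b\rangle=-\nu Hm_n$. Since $t_*\nu m_n=\tau\rho^{n-1}$, for $k<n$ we have
\[
\langle x_k-\tilde u,b_k-\tilde b\rangle
=\langle x_k-u_{n-1},b_k+\tau Ju_{n-1}\rangle-t_*\nu Hm_n\ge0 .
\]
So $\{(x_k,b_k):k<n\}\cup\{(\tilde u,\tilde b)\}$ is monotone. Apply Lemma \ref{df} to this set with $\Theta x=(r/r_n)w_n-\sigma_nJx$, and call the resulting point $x_n$. Then (b) holds, and
\begin{equation}\label{aux}
\langle x_n-\tilde u,b_n-\tilde b\rangle\ge0 .
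\end{equation}
The point $x_n$ is a convex combination of $x_1,\dots,x_{n-1}$ and $\tilde u$. Hence (a) holds, and $x_n=z+t\zeta_n$ on $\Omega_n$ for some $t\in[0,t_*]$. In particular, $\langle\zeta_n,b_n\rangle=-\sigma_nG(t)m_n$.

Off $\Omega_n$, the pairs $(\tilde u,\tilde b)$ and $(u_n,-\tau Ju_n)$ coincide. Subtracting the left side of \eqref{aux} and then using \eqref{key}, we get
\begin{align*}
&\langle x_n-u_n,b_n+\tau Ju_n\rangle\\
&\quad\ge m_n\big[(t-1)(\tau H-\sigma_nG(t))-(t-t_*)(\nu H-\sigma_nG(t))\big]\\
&\quad=m_n\big[\sigma_n(1-t_*)G(t)-(\nu-\tau)Ht+(\nu t_*-\tau)H\big]\\
&\quad\ge m_n(\nu t_*-\tau)H=\tau H\rho^n .
\end{align*}
This is (c) for $k=n$, and the induction is complete.

\emph{The operator.} Let $u=z+\sum_{i\ge1}\zeta_i$. Since $|\chi_i|\le1$, the functions $u$ and $u_n$ are pointwise bounded by $1$ in norm. They agree off a set of measure $\rho^n$. Thus $\|u\|\le1$, and $u_n\to u$ and $Ju_n\to Ju$ in norm. By (b) and (c), the set $\{(x_k,b_k):k\ge1\}\cup\{(u,-\tau Ju)\}$ is monotone. Equivalently,
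\[
\big\{\big(x_k,\ r_k^{-1}(w_k-Jx_k)\big):k\ge1\big\}\cup\{(u,0)\}
\]
is $\alpha$-monotone. Lemma \ref{ext} extends it to a maximally $\alpha$-monotone operator with zero $u$, for which all our answers are correct.

Finally, the functional $J\zeta_{n+1}=\chi_{n+1}Jh$ annihilates $\hat x_n$ and $z$. Hence $\langle u-\hat x_n,J\zeta_{n+1}\rangle=\|\zeta_{n+1}\|^2$, and
\[
\|u-\hat x_n\|^2\ge\|\zeta_{n+1}\|^2=\frac{\delta(1-\rho)}{1-\delta}\,\|h\|^2\rho^n .
\]
The constant does not depend on the method.
\end{proof}

\begin{remark}
If $Y$ is a Hilbert space, then $G(t)=Ht$ for all $z$ and $h$. The induction above then needs only $\sigma(1-t_*)\ge\nu-\tau$. This holds for $t_*=(\sigma+\tau)/(2\sigma)$ and $\rho=(1+2r\alpha)^{-2}$, which is the optimal factor found by Park and Ryu \cite{PR}.
\end{remark}

\begin{corollary}\label{dich}
Let $Y$ be 2-uniformly convex, let $X=L_2([0,1];Y)$, and fix $\alpha,r>0$. The following are equivalent:

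\emph{(i)} $s(Y)>0$;

\emph{(ii)} for some $\rho\in(0,(1+r\alpha)^{-1})$, some resolvent method with steps at most $r$ satisfies $\|\hat x_n-u\|^2=O(\rho^n)$ for every maximally $\alpha$-monotone operator.
\end{corollary}

\begin{proof}
If $s(Y)>0$, use the PPA, Theorem \ref{upper} and \eqref{mu}. If $s(Y)=0$, apply Theorem \ref{oracle} with a number strictly between $\rho$ and $(1+r\alpha)^{-1}$.
\end{proof}

\begin{example}\label{ex}
Let $0<\varepsilon<1$ and $p_k=1+1/k$. Let $Y$ be $\mathbb R^2$ with the norm
\[
\|y\|^2=(1-\varepsilon)|y|_2^2+\varepsilon\sum_{k=1}^\infty2^{-k}|y|_{p_k}^2,
\]
where $|\cdot|_p$ is the $\ell_p$ norm, and let $X=L_2([0,1];Y)$. Since $|y|_2^2\le\|y\|^2\le(1+\varepsilon)|y|_2^2$, the space $X$ is $\sqrt{1+\varepsilon}$-isomorphic to a Hilbert space. The Euclidean term gives \eqref{mu} in $Y$, and hence in $X$, with $\mu=(1+\varepsilon)/(1-\varepsilon)$. The series of gradients converges locally uniformly, so $Y$ is smooth. Thus $Y^*$ is uniformly convex, and by Day's theorem \cite{Day} so is $L_2([0,1];Y^*)$. Therefore $X$ is 2-uniformly convex and uniformly smooth.

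We check that $s(Y)=0$. The function $g(t)=\|(1,t)\|^2-1$ is a combination, with positive weights, of the functions $g_k(t)=(1+|t|^{p_k})^{2/p_k}-1$. We have
\[
\phi\big((1,t),(1,0)\big)=g(t),\qquad\phi\big((1,0),(1,t)\big)=tg'(t)-g(t).
\]
For $0<t\le1$, Bernoulli's inequality gives
\[
tg_k'(t)\le2t^{p_k}(1+t)\le p_k(1+t)g_k(t).
\]
For each fixed $k$ we have $g_k(t)=o(g_{k+1}(t))$, and hence $g_k(t)=o(g(t))$, as $t\downarrow0$. It follows that $\limsup_{t\downarrow0}tg'(t)/g(t)\le p_k$ for every $k$. So $s(Y)=0$.

In this space the PPA satisfies $\|x_n-u\|^2=O((1+r\alpha)^{-n})$ by \cite{HPT}. By Theorem \ref{oracle}, no resolvent method with steps at most $r$ has a smaller factor.
\end{example}

\section{The rate of forward-reflected-backward splitting}

For the problem $0\in Au+Bu$, the Banach space form of the algorithm of Malitsky and Tam \cite{MT} with constant step size is
\begin{equation}\label{frbit}
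x_{n+1}=(J+\lambda A)^{-1}(Jx_n-2\lambda Bx_n+\lambda Bx_{n-1}).
\end{equation}
Its $R$-linear convergence under $\alpha$-monotonicity is \cite[Theorem 4.1]{HPT}. We use the energy function of \cite{MT,HPT} and keep track of the symmetry coefficient.

\begin{theorem}\label{frb}
Let $X$ satisfy \eqref{mu}. Let $A$ be maximally monotone and $\alpha$-monotone, and let $B:X\to X^*$ be $\beta$-monotone and $L$-Lipschitz, with $\alpha+\beta>0$. Suppose that $0\in Au+Bu$, $\lambda>0$ and $\omega:=\lambda\mu L<\frac12$. Then the sequence \eqref{frbit} satisfies $\phi(u,x_n)=O(\theta^{-n})$, where
\[
\theta=\min\Big\{1+\frac{(1+s(X))(\alpha+\beta)\lambda}{1+\omega},\ \frac2{1+2\omega}\Big\}.
\]
\end{theorem}

\begin{proof}
Put $d_n=Bx_n-Bx_{n-1}$, $P_n=\phi(u,x_n)$, $R_n=\phi(x_n,x_{n-1})$ and $q=(1+s(X))(\alpha+\beta)\lambda$. Define
\[
V_n=P_n+2\lambda\langle u-x_n,d_n\rangle+\tfrac12R_n .
\]
By \eqref{frbit}, $Jx_n-Jx_{n+1}+\lambda(d_{n+1}-d_n)\in\lambda(A+B)x_{n+1}$. Since $A+B$ is $(\alpha+\beta)$-monotone, Lemma \ref{ident}(i) gives
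\[
P_n-P_{n+1}-R_{n+1}+2\lambda\langle x_{n+1}-u,d_{n+1}-d_n\rangle\ge qP_{n+1}.
\]
By \eqref{mu}, $2\lambda\langle x_n-x_{n+1},d_n\rangle\le\omega(R_n+R_{n+1})$. Hence
\[
V_{n+1}+qP_{n+1}+(\tfrac12-\omega)R_{n+1}\le V_n .
\]
Similarly, $2\lambda|\langle u-x_n,d_n\rangle|\le\omega(P_n+R_n)$, so that
\[
(1-\omega)P_n\le V_n\le(1+\omega)P_n+(\tfrac12+\omega)R_n .
\]
These inequalities give $\theta V_{n+1}\le V_n$, and the result follows.
\end{proof}

\begin{remark}
As $\lambda\to0$, we have $\log\theta=(1+s(X))(\alpha+\beta)\lambda+O(\lambda^2)$. For $B=0$ and $\beta=0$, \eqref{frbit} is the PPA. So the coefficient $1+s(X)$ cannot be increased when $X$ also satisfies the hypothesis of Theorem \ref{lower}. We note that the step size multiplying $\alpha+\beta$ is missing from the explicit factor in the proof of \cite[Theorem 4.1]{HPT}. This does not affect the $R$-linear convergence asserted there.
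\end{remark}

\section{Conclusions}

In spaces that contain their own $\ell_p$-sum, the best exponent of the proximal point algorithm for $\alpha$-monotone operators, in Bregman distance and valid for all step sizes, is $1+s(X)$. Among these spaces, it equals $2$ only for Hilbert spaces. It equals the value $1$ of \cite{HPT} for some 2-uniformly convex and uniformly smooth spaces, and in the space of Example \ref{ex} no deterministic resolvent method with the same bound on the steps does better.

Two questions remain open when $0<s(X)<1$, already for $L_p$. Our slow orbits require $r\alpha$ to be small, so we have not determined the worst asymptotic factor of the PPA at a fixed value of $r\alpha$. Nor have we determined the best factor over all resolvent methods.

\end{document}
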